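# Three Non-collinear Beacons Suffice for Stable Pursuit Orbits of Every Knot Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galloway and Dey showed that a unit-speed agent steering by its bearings to two fixed beacons admits circling equilibria, and they proposed studying the same control law with more targets. We determine how many beacons this law needs in order to produce knotted motion. If the beacons are collinear, every exponentially stable periodic orbit is a circle about their common line. If they are not collinear, then for every tame knot type there is a nonempty open set of gains and bearing parameters for which the agent has a locally exponentially stable periodic orbit whose path has that type. Thus any three non-collinear beacons realize all knots without being moved, and two beacons realize no nontrivial knot. The gains in the construction depend on the knot and are very large.

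## 1 Introduction

Constant bearing (CB) pursuit asks an agent to hold a fixed angle between its velocity and its line of sight to a target. Used cyclically in a group, it generates circling, rectilinear and spiraling formations (Galloway et al., 2010; 2016). Attention to a fixed beacon anchors the center and size of a circling formation (Galloway & Dey, 2018), and branching pursuit graphs admit periodic changes of shape (Galloway & Dey, 2017). More recently, bearings to several beacons have been used to guide a unicycle to their Fermat–Weber point (Cheah et al., 2026). The work closest to ours is Galloway & Dey (2020). It introduces a three-dimensional, bearing-only CB law, finds its circling equilibria for one agent and two beacons, and leaves the analysis for an arbitrary number of targets open.

Here we ask how far that law can be taken beyond circles. Each beacon supplies just two control parameters, so one might expect complicated knots to require many beacons. We show that any three non-collinear beacons support stable orbits of *all* knot types (Proposition 6.1). Collinear beacons, however many, support no nontrivially knotted orbit (Proposition 3.1). The minimum number of beacons is therefore exactly three, for each nontrivial knot.

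Other systems are known to contain all knots. Ghrist (1997) and Ghrist & Holmes (1996) found them among the saddle orbits of three-dimensional flows, and Pecker (2012) found them among billiard paths in an elliptic cylinder. Our orbits are attracting, and their knots lie in the physical projection of a five-dimensional flow. The proof does not use those results. It draws on four other ideas:

- the curves of Abresch & Langer (1986);
- the separatrix map (see Treschev & Zubelevich, 2010);
- the creation of sinks at folds of a dissipative return map (Newhouse, 1974);
- the embedding of knots in the pages of a book (Cromwell, 1995; Dynnikov, 1999).

Section 2 gives the model, and Section 3 proves the lower bound. In Section 4, one beacon holds the agent near a sphere, a second makes it shuttle through a pole along narrow hairpins, and a third deflects it slightly at each passage. Section 5 assembles hairpins into stable periodic orbits, and Section 6 uses the longest hairpins to draw a prescribed knot. The appendix contains the local estimates.

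## 2 Modeling the Agent and Its Steering Law

The agent has position $\mathbf r\in\mathbb R^3$ and unit velocity $\mathbf x$. For distinct beacons $\mathbf b_1,\dots,\mathbf b_N$ with $N\ge2$, put
$$\rho_j=|\mathbf r-\mathbf b_j|,\qquad \mathbf e_j=(\mathbf r-\mathbf b_j)/\rho_j,\qquad \xi_j=\mathbf x\cdot\mathbf e_j=\dot\rho_j .$$
Given gains $\mu_j>0$ and CB parameters $a_j\in[-1,1]$, the closed-loop dynamics are
$$\dot{\mathbf r}=\mathbf x,\qquad \dot{\mathbf x}=-\sum_{j=1}^N\mu_j(\xi_j-a_j)(\mathbf e_j-\xi_j\mathbf x).\tag{1}$$
Taking $N=2$, $\mu_1=\lambda\mu$ and $\mu_2=(1-\lambda)\mu$ gives Configuration I of Galloway & Dey (2020). General $N$ gives their proposed extension, with attention weights $\mu_j/\sum_k\mu_k$.

All orbits considered avoid the beacons. We call a periodic orbit *stable* if its nontrivial Floquet multipliers lie in the open unit disk. It *realizes* a knot type if, during one period, $\mathbf r$ traces an embedded closed curve of that type. All knots are tame.

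## 3 Configuration I: One Agent With Collinear Beacons

Suppose the beacons lie on the line spanned by a unit vector $\mathbf k$, and let $H=(\mathbf r\times\mathbf x)\cdot\mathbf k$. Since $(\mathbf r\times\mathbf e_j)\cdot\mathbf k=0$,
$$\dot H=H\sum_j\mu_j(\xi_j^2-a_j\dot\rho_j).$$
Along a periodic orbit, $H$ is therefore multiplied in one period by
$$\exp\oint\sum_j\mu_j\xi_j^2\,dt.\tag{2}$$

**Proposition 3.1.** *Suppose the beacons are collinear. Every periodic orbit of (1) is either a circle about their line, or a planar orbit with a Floquet multiplier greater than one. In particular, no nontrivial knot is realized.*

*Proof.* If (2) equals one, all the $\rho_j$ are constant, and the path is a circle about the line.

Otherwise $H\equiv0$ on the orbit. A closed unit-speed path has a point off the line. There $\mathbf x$ is tangent to the plane containing $\mathbf r$ and the line, so the path stays in that plane by reflection symmetry. At the same point $dH\neq0$. Linearizing the equation for $H$ shows that $dH$ is an eigencovector of the monodromy with eigenvalue (2). ∎

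## 4 Shape Variable Representation for Three Non-collinear Beacons

Label three non-collinear beacons so that their triangle has an acute angle at $\mathbf b_1$. In a suitable positive orthonormal basis $\mathbf i,\mathbf j,\mathbf k$,
$$\mathbf b_1=\mathbf 0,\qquad \mathbf b_2=-\beta\mathbf k,\qquad \mathbf b_3=d\,\mathbf j-h\,\mathbf k,\qquad \beta,d,h>0.$$

### 4.1 Reduction to a sphere

Write $\rho=\rho_1$, $\mathbf e=\mathbf e_1$, $\mathbf x=\xi_1\mathbf e+\sqrt{1-\xi_1^2}\,\mathbf t$ and $\mathbf n=\mathbf e\times\mathbf t$. Set $a_1=-c_1/\mu_1$ and $w=\mu_1\xi_1$. As $\mu_1\to\infty$ with $c_1$ and the parameters of the other beacons fixed, (1) gives
$$\mu_1^{-1}\dot w=-w-c_1+\frac1\rho-\sum_{j=2,3}\mu_j(\xi_j-a_j)\,\mathbf e\cdot\mathbf e_j+O(\mu_1^{-1}),\qquad \dot\rho=\mu_1^{-1}w.\tag{3}$$
Beacon 1 contributes nothing to $\mathbf n\cdot\dot{\mathbf x}$. Hence, up to smooth $O(\mu_1^{-1})$ terms, the frame obeys the *spherical system*
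$$\dot{\mathbf e}=\frac{\mathbf t}\rho,\qquad \dot{\mathbf t}=-\frac{\mathbf e}\rho+\kappa\mathbf n,\qquad \dot{\mathbf n}=-\kappa\mathbf t,\qquad \kappa=\sum_{j=2,3}g_j\,\mathbf n\cdot\mathbf b_j .\tag{4}$$
Here $\rho$ is a parameter, $\xi_j=-\mathbf t\cdot\mathbf b_j/\rho_j$ and $g_j=\mu_j(\xi_j-a_j)/\rho_j$. The radial motion is governed by
$$W=\frac1\rho+\sum_{j=2,3}\mu_ja_j\,\mathbf e\cdot\mathbf e_j .$$

**Lemma 4.1.** *Suppose (4) has a stable periodic orbit at $\rho=\hat\rho$. Let $\overline W(\rho)$ be the time average of $W$ on its continuation. Assume that $\overline W{}'(\hat\rho)<0$ and that the closed curve*
$$t\mapsto\Big(\mathbf e(t),\int_0^t(W-\overline W)\,dt\Big)\tag{5}$$
*is embedded in $S^2\times\mathbb R\cong\mathbb R^3\setminus\{\mathbf 0\}$. Then, for $c_1=\overline W(\hat\rho)$ and all large $\mu_1$, system (1) has a stable periodic orbit realizing the knot type of (5).*

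*Proof.* We use the theorem of Fenichel (1979): a compact, normally attracting piece of the critical manifold of a smooth slow–fast system persists as a locally invariant, exponentially attracting manifold. It does so with any prescribed finite smoothness in the state and the small parameter.

For fixed $\rho$, the product $\mathbf e\cdot\mathbf e_j$ is a function of $\rho_j$. Thus $\sum_{j=2,3}\mu_j\xi_j\,\mathbf e\cdot\mathbf e_j$ is the derivative along (4) of a function $\Phi(\mathbf e,\rho)$. On the slow manifold of (3) we get $w=W-c_1-\dot\Phi+O(\mu_1^{-1})$. The return map there has the form
$$(\mathbf s,\rho)\mapsto\big(\Pi(\mathbf s,\rho)+O(\mu_1^{-1}),\ \rho+\mu_1^{-1}\Gamma(\mathbf s,\rho)+O(\mu_1^{-2})\big),$$
where $\Pi$ is the return map of (4).

Along the fixed points of $\Pi$, the function $\Gamma$ equals the period times $\overline W-c_1$. It vanishes at $\hat\rho$, with total derivative
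$$\Gamma'=\Gamma_\rho+\Gamma_{\mathbf s}(\mathrm{Id}-\Pi_{\mathbf s})^{-1}\Pi_\rho<0.$$
The implicit function theorem gives a fixed point for large $\mu_1$. Two of its multipliers are close to those of $\Pi_{\mathbf s}$, one is $1+\mu_1^{-1}\Gamma'+o(\mu_1^{-1})$, and the last is the normal contraction. So the orbit is stable.

The curve $(\mathbf e,\mu_1(\rho-\rho(0)))$ converges in $C^1$ to the image of (5) under the shear $(\mathbf e,z)\mapsto(\mathbf e,z-\Phi+\text{const})$. This identifies its knot type. ∎

### 4.2 Dynamics near the pole

Write (4) as $X+\kappa V$, where $X$ generates the geodesic flow and $V$ rotates $\mathbf t$ towards $\mathbf n$. Since $X\mathbf n=0$, wherever $g_2\ne0$ we have the exact identity
$$\dot\kappa=(V\kappa+\eta)\kappa+(Xg_3-\eta g_3)\,\mathbf n\cdot\mathbf b_3,\qquad \eta=Xg_2/g_2.\tag{6}$$
Direct differentiation gives
$$Xg_j=\frac{\mu_j}{\rho_j^2}\Big(\frac{\mathbf e\cdot\mathbf b_j}\rho+a_j\xi_j-2\xi_j^2\Big),\qquad V\kappa=\sum_{j=2,3}\mu_j\Big(\xi_j^2-a_j\xi_j-\frac{(\mathbf n\cdot\mathbf b_j)^2}{\rho_j^2}\Big).\tag{7}$$
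At the pole $\mathbf e=\mathbf k$ this yields $Xg_3-\eta g_3=\mu_3\rho_3^{-2}(Q_0+Q_1\xi_3-2\xi_3^2)$, where
$$Q_0=\frac1\rho\Big(\frac{a_3\beta\chi}{a_2}-h\Big),\qquad Q_1=a_3-\frac{\beta\chi}{a_2\rho},\qquad \chi(\rho)=\frac{\sqrt{(\rho+h)^2+d^2}}{\rho+\beta}.$$
The function $\chi^2$ is rational and nonconstant, and it tends to one. For every sufficiently large $\rho_0$, the choices
$$a_2=\frac{\beta\chi(\rho_0)}{2\beta+h},\qquad a_3=\frac h{2\beta+h}$$
therefore lie in $(0,1)$ and give
$$Q_0(\rho_0)=0,\qquad Q_0'(\rho_0)\neq0,\qquad Q_1(\rho_0)>0.\tag{8}$$

Fix these values and keep $\rho$ near $\rho_0$. For small $\varepsilon>0$ set
$$\mu_2=\varepsilon^{-2},\qquad \mu_3=\varepsilon^{-1/2},\qquad \ell=\varepsilon\sqrt{\rho(\rho+\beta)/(a_2\beta)}.$$
Our shape variables are $p=\ell\kappa$, $q=-\rho\,\mathbf t\cdot\mathbf k/\ell$ and the heading $\theta$. The heading is defined by requiring the horizontal part of $\mathbf n$ to point along $(-\sin\theta,\cos\theta)$. Let $Y\in\mathbb C$ be the horizontal part of $\mathbf r/\ell$. Primes on these variables denote derivatives in the time $t/\ell$.

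The symbol $\mathcal N$ denotes any function that is $O(\varepsilon^c)$ for some $c>0$, together with its first derivatives in all its variables, including $\rho$. Such bounds survive multiplication by powers of $\log(1/\varepsilon)$. Appendix A.1 shows that, for $p,q=O(\log(1/\varepsilon))$,
$$\theta'=p+\mathcal N,\qquad p'=(q+\mathcal N)p+\varepsilon^{3/2}\big(\sigma(\theta,\rho)+\mathcal N\big),\qquad q'=1-p^2+\mathcal N,\tag{9}$$
$$Y=(q-\mathrm ip)e^{\mathrm i\theta}+\mathcal N,\qquad (|Y|^2)'=2q\,\mathbf e\cdot\mathbf k,\qquad W=W_0(\rho)-\gamma(\rho)\big(|Y|^2+\mathcal N\big).\tag{10}$$
Here $W_0$ is the value of $W$ at the pole, $\gamma=\beta/(2\rho(\rho+\beta))$, and
$$\sigma=\frac{\rho(\rho+\beta)d}{a_2\beta\rho_3^2}\,\cos\theta\,\big(Q_0+Q_1\xi-2\xi^2\big),\qquad \xi=-\frac{d\sin\theta}{\rho_3},$$
with $\rho_3$ evaluated at the pole. By (8), there are constants $B>0$ and $B_1\neq0$ such that, for every integer $n$,
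$$\sqrt{2\pi}\,\sigma(n\pi+\varphi,\rho_0+B_1\varrho)=B\big(-\varphi+(-1)^n\varrho\big)+O(\varphi^2+\varrho^2).\tag{11}$$

Finally, let $E(R)=Re^{-R^2/2}$, and define a large number $R_*$ and two related scales by
$$E(R_*)=B\varepsilon^{3/2}\delta,\qquad \delta=\pi/R_*^2,\qquad \Lambda=R_*^2/2\sim\tfrac32\log(1/\varepsilon).$$

### 4.3 Hairpins

Dropping the small terms in (9) leaves the Abresch–Langer equations
$$\theta'=p,\qquad p'=qp,\qquad q'=1-p^2,$$
with $Y=(q-\mathrm ip)e^{\mathrm i\theta}$. Start at $(\theta,p,q)=(\vartheta,sR,0)$, where $s=\pm1$ and $R$ is large. Follow the solution in both time directions until $q$ next vanishes, at times $\pm T(R)$.

We call this arc a *model hairpin* of sign $s$ and *reach* $R$. It leaves the vicinity of $Y=0$, turns at $|Y|=R$, and comes back. Write its total change of heading as $s(\pi+\Omega(R))$, and let $Z(R)=\int_0^T|Y|^2$.

**Lemma 4.2.** *(a) As $R\to\infty$,*
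$$\Omega=\frac\pi{R^2}\big(1+O(R^{-2})\big),\qquad T=R\big(1+O(R^{-2})\big),\qquad Z=\frac{R^3}3\big(1+O(R^{-2})\big),$$
*and these expansions may be differentiated once. Except during a time $O(1)$, the heading is within $O(1/R)$ of one of its end values.*

*(b) Let $R_*/2\le R\le\Lambda$. The solution of (9) through $(\vartheta,sR,0)$ next meets $q=0$, transversally, at times $\pm T(R)+\mathcal N$. Between these times it differs from the model by $\mathcal N$. At its two ends,*
$$\theta=\vartheta\pm\tfrac s2(\pi+\Omega(R))+\mathcal N,\qquad p=sE(R)(1+\mathcal N)\pm\varepsilon^{3/2}\Big(\sqrt{\pi/2}\;\sigma(\theta,\rho)+\mathcal N\Big).$$

*Proof.* See Appendices A.2 and A.3. ∎

We call the arcs in (b) *hairpins*, and attach to each the numbers
$$J=sE(R)/E(R_*),\qquad \omega=s\,\Omega(R)/\delta .$$
Either number determines $s$ and $R$. Part (a) and the identity $\log|J|=\Lambda(1-R^2/R_*^2)+\log(R/R_*)$ give three regimes.

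- **(H1)** If $J$ stays in a compact subset of $\mathbb R\setminus\{0\}$, then $\omega=s+O(1/\Lambda)$ and $d\omega/dJ=O(1/\Lambda)$.
- **(H2)** If $|\omega|\le2/3$ and $R\le\Lambda$, then $J=\mathcal N$ as a function of $\omega$.
- **(H3)** If $1/(2\Lambda)\le J\le1/\Lambda$, then $\omega=1-(\log\Lambda)/\Lambda+O(1/\Lambda)$ and $d\omega/dJ=(1+o(1))/(\Lambda J)$.

We use the coordinate $u=J$ in (H1) and (H3), and $u=\omega$ in (H2). In each case $|dR/du|$ is bounded by a power of $\Lambda$, so terms $\mathcal N$ remain of that class.

## 5 Periodic Orbits of the Shape Dynamics

### 5.1 Matching equations

Take hairpins indexed by $n\in\mathbb Z/P$, with $P$ even. *Passage* $n$ is the transition from hairpin $n$ to hairpin $n+1$. Let $\nu\in\{0,1\}$, to be chosen later. Write the model exit heading of hairpin $n$ as $(n+\nu)\pi+\delta\phi_n$, and put
$$\rho=\rho_0+(-1)^\nu B_1\delta\,\tau .$$
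By Lemma 4.2(b) and (11), the hairpins join into a periodic orbit exactly when
$$\begin{aligned}\phi_{n+1}-\omega_{n+1}-\phi_n+\mathcal N&=0,\\ J_{n+1}-J_n-\tfrac12F_n(\phi_n,\tau)-\tfrac12F_n(\phi_{n+1}-\omega_{n+1},\tau)+\mathcal N&=0.\end{aligned}\tag{12}$$
The left sides are the mismatches of $\theta/\delta$ and $p/E(R_*)$. In $C^1$ on bounded sets,
$$F_n(\phi,\tau)=-\phi+(-1)^n\tau+O(1/\Lambda).$$

### 5.2 Existence

A *program* is a sequence $k_1,\dots,k_I$ of positive integers with the following properties.

- Its length $I$ is odd and its sum $P$ is even.
- It begins with $1,3,4$ and ends with $2$.
- For $2\le i<I$, either $|k_{i+1}-k_i|=1$, or $k_{i+1}=k_i$ is odd. The second case is called a *repeat*, and it occurs at least once.

Fix a program. From now on constants may depend on it, and $o(1)$ refers to $\varepsilon\to0$. Divide the passages $0,\dots,P-1$ into consecutive blocks of lengths $k_i$. Let $m_i$ be the mean of $(-1)^n$ over block $i$, so that $m_1=1$ and $m_2=-1/3$.

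We first construct an approximate solution. Set $\tau=\tau_0:=3\log\Lambda/(4\Lambda)$. If passage $n$ has position $l\in\{0,\dots,k_i-1\}$ in block $i$, set
$$\phi_n=(-1)^i\Big(\frac{k_i-1}2-l\Big)+m_i\tau_0 .\tag{13}$$
The increments $-\phi_n+(-1)^n\tau_0$ sum to zero over each block. Starting from $J=0$ at the beginning of a block, they therefore return $J$ to zero at its end. We assign the hairpins as follows.

**Inside block $i$,** use these partial sums for $J$. They equal $-(-1)^il(k_i-l)/2+o(1)$ with $0<l<k_i$. So (H1) applies, and $\omega$ agrees with the step $-(-1)^i$ of (13) up to $O(1/\Lambda)$.

**Between blocks 1 and 2** lies hairpin 1. Prescribe any $J_1\in[1/(2\Lambda),1/\Lambda]$. By (H3), $\omega_1$ agrees with the step $1-\frac43\tau_0$ up to $O(1/\Lambda)$.

**At every other junction of blocks,** let $\omega$ equal the step of (13), and use (H2). This step is $\pm\frac12+o(1)$, except at a repeat of $k$, where it is $\pm2\tau_0/k$. A repeat thus has reach
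$$R=\bar R\sqrt k\,(1+o(1)),\qquad \bar R=R_*/\sqrt{2\tau_0},\qquad R_*\ll\bar R\ll\Lambda.\tag{14}$$
All other hairpins have reach at most $(\sqrt2+o(1))R_*$.

**Proposition 5.1.** *For small $\varepsilon$, each $\nu$ and each $J_1\in[1/(2\Lambda),1/\Lambda]$, equations (12) have a solution $\big((\phi_n),(u_n)_{n\ne1},\tau\big)$ within $O(1/\Lambda)$ of the approximate one. It depends smoothly on $J_1$, with bounded derivative.*

*Proof.* The residual of the approximate solution is $O(1/\Lambda)$. Consider a ball of radius $C_0/\Lambda$ about it, with $C_0$ fixed. Since $\Lambda\tau_0\to\infty$, the signs and regimes of all hairpins, and the estimate (14), persist on this ball.

On the ball the Jacobian of (12) is $L+o(1)$, where $L$ is a constant matrix independent of $\nu$. A vector in its kernel satisfies
$$d\phi_{n+1}-d\phi_n=d\omega_{n+1},\qquad dJ_{n+1}-dJ_n=-d\phi_n+(-1)^nd\tau,$$
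with $dJ=0$ at all junctions, and $d\omega=0$ inside blocks and at hairpin 1. Hence $d\phi_n=m_i\,d\tau$ on block $i$. Hairpin 1 forces $(m_1-m_2)\,d\tau=0$, so the vector is zero.

Thus $L$ is invertible. The contraction principle with $C_0$ large, followed by the implicit function theorem, proves the claim. ∎

### 5.3 Stability

The orbits just constructed form a family with a fold in $\rho$. Near the fold they can be made attracting both along the sphere and radially.

**Proposition 5.2.** *For small $\varepsilon$, one can choose $\nu$ and $J_1$ so that the orbit of Proposition 5.1 is stable for (4) and satisfies $d\overline W/d\rho<0$.*

*Proof.* Let $A$ be the derivative of the return map, a $2\times2$ matrix. Let $D=d/dJ_1$ along the family.

*Step 1: area contraction.* Both $X$ and $V$ preserve Haar measure on the space of frames, so $\det A=\exp\oint V\kappa\,dt$. In (7), the terms $a_j\xi_j$ integrate to zero. The other terms with $j=2$ are $O(\Lambda^2)$. Those with $j=3$ equal
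$$\varepsilon^{-1/2}(d/\rho_3)^2\big(-\cos2\theta+o(1)\big).$$
By Lemma 4.2, $\cos2\theta=1+o(1)$ for all but a vanishing fraction of the period. Hence $0<\det A<1$.

*Step 2: the multiplier one.* The Jacobian of (12) in all the $(\phi_n,u_n)$, at fixed $\tau$, is block cyclic. Up to a fixed sign, its determinant is $\det(\mathrm{Id}-A)$ times the product of the Jacobians of the maps sending $(\phi_n,u_n)$ to the normalized entry values of $(\theta,p)$.

Each such map is a parametrization of the turning point, followed by a flow map between two parts of $\{q=0\}$ that are crossed transversally in opposite directions. Its Jacobian is therefore nonzero, with a sign independent of $\nu$. Cramer's rule and the invertibility of $L$ now give
$$\det(\mathrm{Id}-A)=\Theta\,D\tau,$$
where $\Theta$ is continuous and nonzero, and its sign is independent of $\nu$. Since $D\rho=(-1)^\nu B_1\delta\,D\tau$, we can choose $\nu$ so that $\det(\mathrm{Id}-A)$ has the sign of $D\rho$.

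*Step 3: the fold.* Differentiating (12) on blocks 1 and 2 gives
$$D\phi_0=D\tau-1+o(1),\qquad D\phi_n=\tfrac13(1-D\tau)+o(1)\quad(n=1,2,3).$$
Thus $D\omega_1=\frac43(1-D\tau)+o(1)$, and (H3) yields
$$D\tau=1-\frac3{4\Lambda J_1}+o(1).$$
This has opposite signs at the two ends of the interval. So there is a point $J^\circ$ where $D\rho=0$ and which is a limit of points where $D\rho>0$.

*Step 4: the radial drift at the fold.* Work at $J^\circ$, where $D\tau=0$. Use the first equation of (12) to eliminate $\phi_{n+1}-\omega_{n+1}$ from the second. By (H2), the differentiated equations on each block $i\ge3$ then form a square system with right side $O(\varepsilon^c)$. This system is uniformly nonsingular, by the kernel computation in Proposition 5.1. Consequently $DR_n=O(\varepsilon^c)$ for $n\notin\{0,\dots,4\}$.

By (H1), $DR_2$ and $DR_3$ are $O(1/R_*)$. For the remaining three hairpins, (13) and Step 3 give
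$$(\omega_0,\omega_1,\omega_4)=\big(-\tfrac12,\,1,\,-\tfrac12\big)+o(1),\qquad D(\omega_0,\omega_1,\omega_4)=\big(-1,\,\tfrac43,\,-\tfrac13\big)+o(1).$$
All three absolute values increase. Hence $DR_0$, $DR_1$ and $DR_4$ are negative and of order $R_*$.

By (10),
$$\overline W=W_0(\rho)-\gamma(\rho)(C+\mathcal N),\qquad C=\frac{\sum_nZ(R_n)}{\sum_nT(R_n)}.\tag{15}$$
Because the program contains a repeat, $C\asymp\bar R^2\gg R_*^2$ and $\sum_nT(R_n)\asymp\bar R$. For $0\le n\le4$ we have $Z'(R_n)=O(R_*^2)$ and $T'(R_n)=1+o(1)$. Therefore
$$DC=\frac{\sum_n\big(Z'(R_n)-CT'(R_n)\big)DR_n}{\sum_nT(R_n)}$$
is positive and of order $\bar RR_*$. Since $D\rho=0$, it follows that $D\overline W<0$ at $J^\circ$.

*Step 5: the choice of $J_1$.* At $J^\circ$ the multipliers are $1$ and $\det A\in(0,1)$. Take $J_1$ sufficiently close to $J^\circ$ with $D\rho>0$. The multipliers remain real and positive, and one remains below one. Since $\det(\mathrm{Id}-A)>0$, so does the other. Finally, $d\overline W/d\rho=D\overline W/D\rho<0$. ∎

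## 6 Configuration II: One Agent With Non-collinear Beacons

It remains to choose a program for which (5) has a given knot type $\mathcal K$. Using the chart $Y$ and rescaling the height, we regard (5) as a curve $(Y,z)$ in $\mathbb C\times\mathbb R$. By (10) and (15),
$$z'=C-|Y|^2+O(\varepsilon^c).\tag{16}$$

### 6.1 From a knot to a program

Let pages $1,2,3,4$ be the half-planes bounded by the $z$-axis that lie over the diagonals of the four quadrants. Draw a diagram of $\mathcal K$ in the plane formed by pages 1 and 3. Arrange that a short overpass at each crossing runs along the axis, and that the diagram otherwise crosses the axis transversally, at least twice. Push the overpasses into page 2. At each transversal intersection with the axis, insert a small arc in page 4.

The knot now consists of an even number $M$ of arcs, lying alternately in even and odd pages. Number them cyclically so that arc 1 is in an even page, and let arc $\alpha$ run from height $z_\alpha$ to height $z_{\alpha+1}$. Arcs in one page are disjoint, so their endpoints do not interleave. After a small displacement and a rescaling, the $z_\alpha$ are distinct integers and the increments $\Delta_\alpha=z_{\alpha+1}-z_\alpha$ are also distinct.

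For a large odd integer $K$, put $K_\alpha=K-2\Delta_\alpha$. Begin the program with $1,3,4$. Move by unit steps to $K_1$ and repeat it, move by unit steps to $K_2$ and repeat it, and continue through $K_M$. Then descend by unit steps to $2$.

For $i\ge2$, the parity of $i+k_i$ changes only at repeats. Hence $I$ is odd, and repeat $\alpha$ joins blocks $i$ and $i+1$ with $i\equiv\alpha+1\pmod 2$. If this repeat is hairpin $n$, then by (13) its entry heading is
$$(n-1+\nu)\pi+(-1)^\alpha\delta\Big(\frac{K_\alpha-1}2+o(1)\Big).\tag{17}$$
This direction lies in an even quadrant when $\alpha$ is odd, and in an odd quadrant when $\alpha$ is even.

Replacing an entry $k$ in a run of unit steps by $k,k+1,k$ changes the parity of all later hairpin indices and preserves that of the block indices. With at most one such insertion before each repeat, we make (17) point into the quadrant of arc $\alpha$ when $\nu=0$. At most one more insertion, after the last repeat, makes $P$ even. The result is a program. Taking $\nu=1$ rotates all the directions (17) by $\pi$, which does not affect the knot type obtained below.

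### 6.2 Identification of the knot

Take any orbit given by Proposition 5.1 for this program. Only the repeats leave the cylinder $|Y|\le2R_*$, and by (10) each does so once. The curve therefore consists of $M$ inner strands and $M$ outer arcs.

**Heights.** By (14) and Lemma 4.2,
$$C=\bar R^2\big(\hat K/3+o(1)\big),\qquad \hat K=\frac{\sum_\alpha K_\alpha^{3/2}}{\sum_\alpha K_\alpha^{1/2}}.$$
On each inner strand, (16) gives $z'>0$ and a total rise $O(CR_*)=o(\bar R^3)$. Along repeat $\alpha$, the height changes by
$$2(CT-Z)+o(1)=\tfrac23\bar R^3\Big(\sqrt{K_\alpha}\,(\hat K-K_\alpha)+o(1)\Big).$$
Since $\sum_\alpha\Delta_\alpha=0$, we have $\hat K-K\to0$ as $K\to\infty$.

Measure height in units of $\frac43\bar R^3\sqrt K$. Choose first $K$ large and then $\varepsilon$ small. After a vertical translation, the inner strand preceding repeat $\alpha$ lies within $1/4$ of height $z_\alpha$. In particular, the inner strands occupy disjoint height intervals.

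**Outer arcs.** In the model, $\arg Y=\theta-\arg(q+\mathrm ip)$ and $(\arg Y)'=p/|Y|^2$. At the two ends of an outer arc, $p=O(\varepsilon^c)$. So $\arg Y$ starts at the entry heading and moves monotonically through the angle $\Omega=o(\delta)$, up to errors $O(\varepsilon^c)$. The $K_\alpha$ are distinct. By (17) and Lemma 4.2(b), the true outer arcs therefore lie over disjoint thin wedges in the prescribed quadrants.

Each outer arc also projects injectively to the $Y$-plane. To see this, put its turning point at time zero. By (10), $|Y|$ is strictly monotone on each half. In the model, $s(\arg Y)'$ is positive, and it is at least $R^{-2}$ for $|t|\le1/R$, where $|p|\ge R/e$. The true $Y$ and $Y'$ differ from the model by $O(\varepsilon^c)\ll R^{-3}$. Thus $\arg Y(t)-\arg Y(0)$ has the sign of $st$, and the two halves are disjoint.

**Isotopy.** These facts show that the curve is embedded. Each inner strand is a graph over its own height interval. A level-preserving isotopy inside the cylinder replaces it by two segments meeting on the axis.

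The curve now consists of $M$ arcs from the axis to the axis, each projecting to a simple loop in its own wedge. A vertical isotopy makes the height monotone on each arc. A level-preserving isotopy inside its convex wedge then makes it a semicircle. Semicircles over the same quadrant have non-interleaving endpoints, so they lie on disjoint spheres centered on the axis. They can thus be rotated into their common page without meeting. This recovers the presentation of $\mathcal K$ from Section 6.1.

We can now state the main result.

**Proposition 6.1.** *Let $\mathbf b_1,\dots,\mathbf b_N$ be distinct beacons that do not all lie on one line, and let $\mathcal K$ be a tame knot type. There is a nonempty open set of parameters $\mu_j>0$, $a_j\in(-1,1)$ for which (1) has a locally exponentially stable periodic orbit realizing $\mathcal K$. For every nontrivial $\mathcal K$, the least number of beacons that can realize it is three.*

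*Proof.* Select three non-collinear beacons. In Section 4.2, take $\rho_0$ so large that the sphere of that radius encloses all $N$ beacons. Choose $K$ and the program as above, and then take $\varepsilon$ small.

Proposition 5.2 and Section 6.2 verify the hypotheses of Lemma 4.1. For large $\mu_1$ we obtain a stable orbit realizing $\mathcal K$, with $|a_1|<1$. This orbit avoids all the beacons. Its stability and knot type persist under small changes of the parameters, including the introduction of small positive gains for the other beacons.

Two beacons are collinear, so Proposition 3.1 excludes them. With a single beacon, every path is planar by reflection symmetry. ∎

**Remark:** For three beacons, the values $a_2$, $a_3$ and $\rho_0$ depend only on the triangle. The knot is selected by the three gains and $a_1$. The orbit lies within $o(1)$ of the point $\rho_0\mathbf k$, so every knot type can be realized in any given neighborhood of that one point.

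## 7 Conclusion

For the bearing-only CB law, the knots available to a single agent depend only on whether the beacons are collinear. Collinear beacons allow no stable periodic motion other than circling, so the circles found by Galloway & Dey (2020) cannot be replaced by other stable periodic orbits through tuning. One additional beacon off the line makes every knot type available as a stable orbit.

The construction is asymptotic. It uses widely separated gains and gives no useful lower bound on the basin of attraction or on the size of the parameter set. It remains open whether three beacons can make every knot almost globally attracting, and how fast the gains must grow with the complexity of the knot.

## Appendix A: Supplemental Calculations

### A.1 Derivation of (9) and (10)

Put $\tilde p=\rho\,\mathbf n\cdot\mathbf k/\ell$. Near the pole, $(\theta,\mathbf n\cdot\mathbf k,\mathbf t\cdot\mathbf k)$ are smooth coordinates on the space of frames. For $\tilde p,q=O(\log(1/\varepsilon))$, any fixed smooth function of the frame and $\rho$ therefore equals its value at the pole, with the same $\theta$, plus $\mathcal N$.

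We have
$$\ell g_2\,\mathbf n\cdot\mathbf b_2=-\ell^2g_2\beta\tilde p/\rho=\tilde p+\mathcal N,\qquad \ell\mu_3=O(\varepsilon^{1/2}).$$
Hence $p=\tilde p+\mathcal N$, and $(\theta,p,q)$ are coordinates. Since $X\theta=0$, and $V\theta=1$ at the pole, we get $\theta'=p\,V\theta=p+\mathcal N$. Equation (4) gives $q'=\mathbf e\cdot\mathbf k-p\tilde p$.

Substituting $\xi_2=-\beta\ell q/(\rho\rho_2)$ into (7) gives $\ell V\kappa=q+\mathcal N$. Also $\ell\eta=\mathcal N$. Multiplying (6) by $\ell^2$ now yields the equation for $p$.

The horizontal part of the expansion of $\mathbf k$ in the frame reads
$$(\mathbf e\cdot\mathbf k)\,Y=q\,\mathbf t_{\rm hor}-\tilde p\,\mathbf n_{\rm hor}.$$
This gives the first formula of (10). The second follows by differentiating $|Y|^2=\rho^2(1-(\mathbf e\cdot\mathbf k)^2)/\ell^2$. For the third, use
$$\mathbf e\cdot\mathbf e_2=\sqrt{1-\beta^2\ell^2|Y|^2/(\rho\rho_2)^2},$$
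and note that $\mu_3\,\mathbf e\cdot\mathbf e_3$ differs from its value at the pole by $\mathcal N$.

### A.2 Proof of Lemma 4.2(a)

By symmetry we may take $s=1$ and $0\le t\le T$. On this half, $q\le0$ and $p$ decreases. The model has the first integral
$$p\,e^{-(p^2+q^2)/2}=E(R).$$
With $v=p/R$ and $\zeta=R^{-2}$, it gives
$$|Y|^2=R^2(1+2\zeta\log v),\qquad q^2=R^2G,\qquad G=1-v^2+2\zeta\log v .$$

Where $|Y|\le R/2$, we have $p\le Re^{-3R^2/8}$ and may use $q$ as the integration variable. This part contributes $O(e^{-cR^2})$ to the integrals of $p$, $p^2$ and $p^2q^2$, and also to their $R$-derivatives.

The remaining part is $v_0\le v\le1$, where $v_0=e^{-3R^2/8}$. There $1+2\zeta\log v\ge1/4$. For large $R$ we also have $G\ge(1-v^2)/8$, as one checks separately for $v\le1/4$ and $v\ge1/4$.

Integrating $q'$ and $(q^3)'$ over $[0,T]$ gives $T=\int p^2$ and $\int q^2=\int p^2q^2$. Moreover, $\theta-\arg Y=\arg(q+\mathrm ip)$ rises from $\pi/2$ to $\pi-O(e^{-cR^2})$ as $v$ falls from $1$ to $v_0$. Hence, up to errors that are exponentially small together with their derivatives,
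$$T=R\int_{v_0}^1\frac{v\,dv}{\sqrt G},\qquad Z=T+R^3\int_{v_0}^1v\sqrt G\,dv,\qquad \Omega=2\zeta\int_{v_0}^1\frac{dv}{(1+2\zeta\log v)\sqrt G}.$$
As $\zeta\to0$, the three integrals tend to $1$, $1/3$ and $\pi/2$. Their $\zeta$-derivatives are bounded, because $|\log v|(1-v^2)^{-3/2}$ is integrable. This proves the expansions.

Since $\theta'=p$, the time spent with $p\ge1$ is at most the total turning, which is $O(1)$. After that, $|d\theta/dp|=1/|q|\le3/R$ as long as $|Y|\ge R/2$. The remaining turning is exponentially small. This proves the last assertion. ∎

### A.3 Proof of Lemma 4.2(b)

The reversal $(t,\theta,q)\mapsto(-t,-\theta,-q)$ preserves the model and reverses the sign of the source term. It therefore suffices to treat forward time. Denote the model solution by $(\theta_0,p_0,q_0)$.

*Closeness to the model.* The vector field (9) differs from the model by $\mathcal N$. The Jacobian of the model in $(p,q)$ is
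$$\begin{pmatrix}q&p\\-2p&0\end{pmatrix}.$$
In the norm $(2\,dp^2+dq^2)^{1/2}$, its logarithmic norm is $\max(q,0)$.

We have $q_0\le0$ on $[0,T]$, $q_0\le1$ on $[T,T+1]$, and $T\le2\Lambda$. As long as $|q-q_0|\le1/\Lambda$, the growth factor in Gronwall's inequality is therefore bounded. This gives $(p-p_0,q-q_0)=O(\varepsilon^c)$, so the condition persists on $[0,T+1]$. Integration gives the same bound for $\theta-\theta_0$.

The forward propagator of the full model variational equation is $O(\Lambda)$. The coefficients of the true variational equation differ from those of the model by $O(\varepsilon^c)$, and the forcing for the $\rho$-derivative is $O(\varepsilon^c)$. A second application of Gronwall's inequality shows that the two solutions differ by $\mathcal N$.

Since $|p_0|$ decreases on $[0,T]$, the derivative $q_0'$ increases there, from $1-R^2$ to nearly $1$. Where $|q_0'|\le1/2$, we have $q_0\le-R/2$. So the true $q$ first decreases, then stays negative, and then increases to a transversal zero at a time $\hat T=T+\mathcal N$. The formula for $\theta$ follows.

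*The end value of $p$.* Variation of constants in (9) gives
$$p(\hat T)=sR\,e^{S(0)}+\varepsilon^{3/2}\int_0^{\hat T}e^{S(t)}\big(\sigma(\theta(t),\rho)+\mathcal N\big)\,dt,\qquad S(t)=\int_t^{\hat T}(q+\mathcal N).$$
Since $\int_0^Tq_0=\log(|p_0(T)|/R)$, the first term equals $p_0(T)(1+\mathcal N)=sE(R)(1+\mathcal N)$.

In the integral, put $t=\hat T-v$. The bound $q_0'\le1$ gives $|p_0(T-v)|\le|p_0(T)|e^{v^2/2}$. For $v\le R/2$ this is $O(Re^{-3R^2/8})=O(\varepsilon^c)$, and the derivatives of $\log|p_0|$ are bounded by powers of $\Lambda$. Hence, on this range,
$$S=-v^2/2+\mathcal N,\qquad \theta=\theta(\hat T)+\mathcal N.$$
For $v\ge R/2$ we have $S\le1-R^2/8$, again with derivatives bounded by powers of $\Lambda$. That range contributes $\mathcal N$. The integral therefore equals
$$\sigma(\theta(\hat T),\rho)\int_0^\infty e^{-v^2/2}\,dv+\mathcal N=\sqrt{\pi/2}\;\sigma(\theta(\hat T),\rho)+\mathcal N,$$
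as required. ∎
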